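# LÉVY BANDITS IN CALENDAR TIME: A WIENER–HOPF TEST FOR THE EXISTENCE OF OPTIMAL STRATEGIES

Claude

*Autonomous unpublished manuscript*

Kaspi and Mandelbaum proved that Lévy bandits have optimal strategies, in a model where each arm runs on its own clock. We determine when the optimum can also be attained by a nonanticipating functional of Brownian and Poisson noise that runs in calendar time. We assume that the arms have no downward jumps and are not subordinators, and that the rewards are strictly increasing, have a common infimum, and are bounded along with two continuous derivatives. The optimum can then always be approached. It is attained if and only if either all arms have bounded variation, or there are exactly two arms and their Wiener–Hopf factors pass an integral test. For two stable arms with indices in $(1,2]$, the test requires the indices to be equal. When the criterion fails, no choice of noise and no initial randomization attains the optimum. When it holds, the natural equation for the optimally controlled bandit has a pathwise unique strong solution.

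*AMS subject classifications.* 60G51, 60H10, 60J55, 93E20.
*Key words and phrases.* Lévy processes, multi-armed bandits, excursions, local time, Wiener–Hopf factorization, strong solutions, noise.

**1. Introduction.** A continuous-time bandit can be modeled in two ways. In the multiparameter model [10, 8], every arm is a process with a clock of its own, and a strategy decides which clocks run. In the strong formulation of stochastic control, a noise runs in calendar time, and the control and the state are nonanticipating functionals of it. For example, arm $k$ may receive the increments of a Lévy process $Z^k$ whenever it is pulled. Kaspi and Mandelbaum [8] showed that Lévy bandits have optimal strategies in the first model. We ask how much of this existence theorem survives in the second.

We answer the question for arms without downward jumps, the class studied in Sections 5.3 and 6.1 of [8], under regularity assumptions on the rewards. Sections 2 and 3 contain the formulation and the answer (Theorem 3.1). The main case is that of two arms of unbounded variation. There the answer is an integral test on the functions $\eta(\cdot)$ that [8] uses to calculate indices. Section 4 interprets the test, Section 5 describes the optimal evolution, and Section 6 gives examples. A Brownian arm and a stable arm of index $3/2$, for instance, cannot be played optimally from any Wiener–Poisson noise. Necessity of the criterion is proved in Section 7 and sufficiency in Section 8.

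The closest earlier results concern Brownian motion. Three identical Brownian arms give rise to Walsh's process, which Tsirelson [17] showed cannot be realized in a Brownian filtration; see also [2] and Remark 2.1 of [3]. Warren [18] proved the analogous fact for sticky Brownian motion, which arises when a Brownian arm competes with a deterministic one. Ramírez and Uribe Bravo [15] construct sticky Lévy processes by time change. On the positive side, strong solutions for equations of the two-armed Brownian type were obtained by Barlow, Burdzy, Kaspi and Mandelbaum [1], by Prokaj [13] and by Fernholz, Ichiba, Karatzas and Prokaj [6]. Recent work on Lévy bandits [11, 12] restricts decisions to discrete random times, where the present difficulty does not arise.

Two arms of unbounded variation produce neither a triple point nor a sticky point, so the obstructions of [17] and [18] do not apply to them. To our knowledge, both the obstruction found here and the matching uniqueness theorem are new. We borrow from [17, 2, 18] the idea of comparing two slightly different copies of the noise. As in [13], the uniqueness proof rests on the local times of the difference of two solutions. Arms with downward jumps are not treated.

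**2. Problem formulation.** There are $d\ge2$ arms and a discount rate $\beta>0$. Arm $k$ is described by a Lévy process $X^k$, with $E\exp(i\theta X^k_t)=\exp(-t\psi^k(\theta))$, and a reward function $r^k$. All arms start at $0$, since other initial states can be absorbed into the rewards. Throughout, we assume:

- **(A1)** $X^k$ has no downward jumps and is not a subordinator.
- **(A2)** $r^k$ is $C^2$ and is bounded together with its first two derivatives. Moreover, $(r^k)'>0$ and $r^k(-\infty)=0$.

Filtrations satisfy the usual conditions. An underline denotes the running infimum.

A *play* in a filtration $\mathscr G$ is a pair $(T,Y)$ of adapted $\mathbb R^d$-valued processes, starting at $0$, with the following properties:

1. Each $T_k$ is continuous and nondecreasing, and $\sum_kT_k(t)=t$.
2. $Y$ is right-continuous with left limits.
3. For every $\theta\in\mathbb R^d$, the process $\exp\{i\theta\cdot Y_t+\sum_k\psi^k(\theta_k)T_k(t)\}$ is a $\mathscr G$-martingale.

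Here $T_k$ is the time given to arm $k$ and $Y^k$ is its state. Property 3 says that $Y$ is a semimartingale whose characteristics are those of independent arms, with arm $k$ running at speed $dT_k/dt$ ([7], Section II.2). The expected reward is
$$R(T,Y)=E\int_0^\infty e^{-\beta t}\sum_k r^k(Y^k_t)\,dT_k(t).$$

Every allocation strategy $T$ of [8] gives a play, with $Y^k=X^k\circ T_k$, by the optional sampling argument in the proof of Theorem 5.1 there. Let $v$ be the supremum of $R$ over allocation strategies. By Theorem 3.1 of [8], it is attained. A play is *optimal* if its reward is $v$.

A *noise* consists of three independent ingredients:

- a random element $\chi$ of a Polish space, known at time $0$;
- a finite or countable family $W$ of independent Brownian motions;
- a Poisson random measure $N$ with intensity $dt\,\nu(de)$, where $\nu$ is a $\sigma$-finite measure on a standard Borel space.

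A play is *noise-driven* if it is a play in the filtration generated by some noise. The noise may be chosen freely, and so may the way in which it moves the arms.

**3. Solution.** For $q>0$, let $\eta_k(q)$ be the positive solution of $\psi^k(i\eta)=-q$. The descending Wiener–Hopf factor of arm $k$ is then $\varphi^k(q,\gamma)=\gamma+\eta_k(q)$ ([8], Section 6.1.2). Define
$$J_{jk}=\int_1^\infty\frac{q\,|\eta_j''(q)|}{\eta_k(q)}\,dq. \tag{3.1}$$

THEOREM 3.1 (Attainment). *Assume* (A1) *and* (A2). *The supremum of $R$ over noise-driven plays is $v$. It is attained if and only if one of the following holds:*

(a) *all the arms have bounded variation;*

(b) *$d=2$ and $J_{12}=J_{21}=\infty$.*

*In case* (b), *two optimal plays in a common filtration that satisfy* (8.1) *with the same drivers coincide. In case* (a), *the same is true of* (8.5).

The criterion involves neither the rewards nor the discount rate. The first assertion is proved in Section 5.

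Necessity comes from running an optimal noise-driven play a second time, on a slightly perturbed noise. Let arm $j$ have unbounded variation. We show that the second run must be inside an excursion of arm $j$ for asymptotically at least half of the local time of the first run. Three arms cannot each have half. If $J_{jk}<\infty$, the excursions of arm $j$ are too short to have any positive share.

For sufficiency in case (b), we show that two solutions can separate only if the running infima of the two arms have a limiting ratio at time $0$. The test excludes this.

**4. Representations of the test.** We use the following standard facts ([4], Chapters III, VI and VII). The passage times
$$\tau^k_\ell=\inf\{s:X^k_s<-\ell\},\qquad \ell\ge0,$$
form a strictly increasing subordinator, possibly killed, with $\tau^k_0=0$ and Laplace exponent $\eta_k$. Write $n_k$ for its Lévy measure on $(0,\infty]$, with the killing rate placed at $\infty$, and put $\bar n_k(s)=n_k((s,\infty])$. The jumps of $\tau^k$ span the excursions of $X^k-\underline X^k$.

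If $X^k$ has bounded variation, it is a driftless subordinator minus $c_kt$ with $c_k>0$, and $\tau^k$ has drift $b_k=1/c_k$. Otherwise $\tau^k$ has drift $b_k=0$, excursions begin without a jump, and $\bar n_k(s)>0$ for all $s$.

At an independent exponential time of mean $s$, the variable $-\underline X^k$ is exponential with rate $\eta_k(1/s)$. Such a time exceeds $s$ with probability $1/e$, so
$$E[-\underline X^k_s]\le e/\eta_k(1/s). \tag{4.1}$$

LEMMA 4.1. (i) *$J_{jk}<\infty$ if and only if $\int_{(0,1]}n_j(ds)/\eta_k(1/s)<\infty$. In that case*
$$\sum_{i\ge0}\bar n_j(2^{-i})/\eta_k(2^i)<\infty. \tag{4.2}$$

(ii) *If arm $k$ has bounded variation, then $J_{jk}<\infty$.*

(iii) *If $J_{12}=J_{21}=\infty$ and $X^1,X^2$ are independent, then almost surely $\underline X^1_t/(\underline X^1_t+\underline X^2_t)$ has no limit as $t\downarrow0$.*

(iv) *If arms 1 and 2 have the same law and unbounded variation, then $J_{12}=J_{21}=\infty$.*

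PROOF. We have $|\eta_j''(q)|=\int_{(0,\infty)} s^2e^{-qs}n_j(ds)$, so
$$J_{jk}=\int_{(0,\infty)} n_j(ds)\int_s^\infty\frac{ue^{-u}}{\eta_k(u/s)}\,du.$$
By concavity, $\eta_k(u/s)/\eta_k(1/s)$ lies between $\min(1,u)$ and $\max(1,u)$. The inner integral is therefore comparable to $1/\eta_k(1/s)$ for $s\le1$, and it is bounded for $s>1$. This proves the equivalence in (i). Part (ii) follows, because $\eta_k(q)\ge b_kq$.

For (4.2), put $\Psi(z)=-\psi^k(iz)$ and let $z\to\infty$. With bounded variation, $\Psi(z)\sim c_kz$. Otherwise
$$\Psi(z)\sim \tfrac12\sigma_k^2z^2+\int_0^1(e^{-zy}-1+zy)\,\Pi_k(dy),$$
where $\sigma_k^2$ and $\Pi_k$ are the Gaussian coefficient and the Lévy measure of $X^k$. The right side grows by a factor of at most $4$ when $z$ is doubled. In either case $\Psi(2z)\le8\Psi(z)$ for large $z$, and so $\eta_k(8q)\ge2\eta_k(q)$ for large $q$. Consequently
$$\sum_{i\ge0:\,2^{-i}<s}1/\eta_k(2^i)\le \mathrm{const}/\eta_k\big(1/(s\wedge1)\big).$$
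Integration against $n_j(ds)$ gives (4.2).

For (iii) and (iv) we use Bertoin's test [5]. Consider a driftless Lévy process of bounded variation, with infinite Lévy measure $\Pi$ on each half-line. It enters $(0,\infty)$ immediately if and only if
$$\int_0^1\frac{s\,\Pi(ds)}{\int_0^s\Pi((-\infty,-y))\,dy}=\infty.$$
When $b_k=0$, the quantity $s^{-1}\int_0^s n_k((y,\infty))\,dy$ is comparable to $\eta_k(1/s)$ as $s\downarrow0$ ([4], Proposition III.1). Killing is irrelevant at small times. Hence, for two independent arms of unbounded variation and any $c>0$, the process $\tau^1_\ell-\tau^2_{c\ell}$ enters $(0,\infty)$ immediately if and only if $J_{12}=\infty$.

Taking $c=1$ and using symmetry gives (iv). In (iii), both arms have unbounded variation by (ii). Take $c=2$. There are arbitrarily small $\ell$ with $\tau^1_\ell>\tau^2_{2\ell}$, and at $t=\tau^2_{2\ell}$ the ratio in (iii) is at most $1/3$. Interchanging the arms gives arbitrarily small times at which it is at least $2/3$. □

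**5. Optimal plays.**

5.1. *Recovering the clocks.* The first lemma is a version of Knight's theorem on time changes. It remains valid, with the same proof, if $\sum_kT_k(t)=t$ is replaced by $T_k(t)\le t$ for each $k$.

LEMMA 5.1. *Let $(T,Y)$ be a play. On an extension of the probability space there are independent copies $X^1,\dots,X^d$ of the arms, independent of $\mathscr G_0$, with $Y^k=X^k\circ T_k$. Each $X^k$ is a Lévy process in a filtration $\mathscr F^k$ with the following property: for every finite $\mathscr G$-stopping time $S$, the time $T_k(S)$ is an $\mathscr F^k$-stopping time and $\mathscr G_S\subset\mathscr F^k_{T_k(S)}$.*

PROOF. The form of its characteristics shows that $Y^k$ is constant on intervals where $T_k$ is constant, and that it converges on $\{T_k(\infty)<\infty\}$. Let $\zeta_k(s)=\inf\{t:T_k(t)>s\}$. Take independent copies $\tilde X^k$ of the arms, independent of $\mathscr G_\infty$, and set
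$$X^k_s=Y^k_{\zeta_k(s)}+\tilde X^k_s-\tilde X^k_{s\wedge T_k(\infty)}.$$
Let $\mathscr F^k$ be the augmentation of $\mathscr G_{\zeta_k(s)}\vee\sigma(\tilde X^k_u:u\le s)$. By optional sampling, $\exp\{i\theta X^k_s+s\psi^k(\theta)\}$ is an $\mathscr F^k$-martingale, so $X^k$ is an $\mathscr F^k$-Lévy process. The stopping-time property follows from $\{T_k(S)\le s\}=\{S\le\zeta_k(s)\}$.

For step functions $u_k$ of compact support,
$$\exp\sum_k\Big\{i\int_0^t u_k(T_k)\,dY^k+\int_0^t\psi^k(u_k(T_k))\,dT_k\Big\}$$
is a bounded martingale. Multiply its limit by the corresponding factor for the $\tilde X^k$ over $(T_k(\infty),\infty)$, which has conditional mean $1$. The result is
$$E\Big[\exp\Big(i\sum_k\int u_k\,dX^k\Big)\,\Big|\,\mathscr G_0\Big]=\exp\Big(-\sum_k\int\psi^k(u_k(s))\,ds\Big),$$
which proves independence. □

5.2. *The value.* By (3.2) and (3.3) of [8], the index function is $\Gamma^k(y)=\int r^k(y+z)\mu^k(dz)$. Here $\mu^k$ is the law of $X^k-\underline X^k$ at an independent exponential time of rate $\beta$. At that time, $X^k-\underline X^k$ is independent of $\underline X^k$. By (A2), $\Gamma^k$ is $C^2$, $(\Gamma^k)'>0$ and $\Gamma^k(-\infty)=0$.

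Put
$$\gamma_0=\max_k\Gamma^k(0),\qquad \lambda_k=\log\big(\gamma_0/\Gamma^k(0)\big),\qquad \lambda_*=\max_k\lambda_k.$$
Let $f_k=0$ on $[0,\lambda_k]$, and define $f_k$ on $[\lambda_k,\infty)$ by $\Gamma^k(-f_k(\lambda))=\gamma_0e^{-\lambda}$. On that half-line $f_k$ is $C^2$, has positive derivative and tends to infinity. Given a play and the processes of Lemma 5.1, set
$$\Sigma_\lambda=\sum_k\tau^k_{f_k(\lambda)},\qquad \Lambda_t=\inf\{\lambda:\Sigma_\lambda>t\},\qquad L^k=-\underline Y^k,\qquad \xi^k=Y^k+L^k.$$
The process $\Lambda$ is continuous, because $\Sigma$ increases strictly for as long as it is finite.

PROPOSITION 5.2. *Every play has reward at most $v$, and noise-driven plays have rewards arbitrarily close to $v$. In an optimal play, almost surely, for all $t$ and $k$,*
$$\tau^k_{f_k(\Lambda_t)-}\le T_k(t)\le\tau^k_{f_k(\Lambda_t)},\qquad\text{and hence}\qquad L^k_t=f_k(\Lambda_t). \tag{5.1}$$

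PROOF. We follow the comparison with lower envelopes in [8] and [19]. For $m\le y$ let
$$u(y,m)=E\int_0^\infty e^{-\beta s}\big[r^k(y+X^k_s)-\Gamma^k\big(m\wedge(y+\underline X^k_s)\big)\big]ds.$$
The description of $\mu^k$ gives $u(y,y)=0$, and monotonicity of $\Gamma^k$ then gives $u\ge0$. Put
$$Q_s=\int_0^se^{-\beta z}[r^k(X^k_z)-\Gamma^k(\underline X^k_z)]\,dz.$$
Then $Q_s+e^{-\beta s}u(X^k_s,\underline X^k_s)$ is a bounded $\mathscr F^k$-martingale starting at $0$. Hence $EQ_{T_k(S)}\le0$ for every $\mathscr G$-stopping time $S$. With $S_a=\inf\{t:t-T_k(t)>a\}$, Fubini's theorem gives
$$E\int_0^\infty e^{-\beta t}[r^k(Y^k)-\Gamma^k(\underline Y^k)]\,dT_k=\int_0^\infty\beta e^{-\beta a}EQ_{T_k(S_a)}\,da\le0. \tag{5.2}$$

For $s>0$, the inequality $\Gamma^k(\underline X^k_s)\ge\gamma_0e^{-\lambda}$ is equivalent to $s\le\tau^k_{f_k(\lambda)}$. The measure
$$\sum_k1\{T_k(t)\le\tau^k_{f_k(\lambda)}\}\,dT_k(t) \tag{5.3}$$
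has density at most $1$ and mass at most $\Sigma_\lambda$. Therefore, path by path,
$$\int_0^\infty e^{-\beta t}\sum_k\Gamma^k(\underline Y^k)\,dT_k\le\int_0^\infty\gamma_0e^{-\lambda}\int_0^{\Sigma_\lambda}e^{-\beta t}\,dt\,d\lambda=\int_0^\infty e^{-\beta t}\gamma_0e^{-\Lambda_t}dt. \tag{5.4}$$
The expectation $\bar v$ of the right side does not depend on the play, and $R\le\bar v$.

Fix $\delta>0$ and play in rounds. In round $n$, pull the arms in turn, each until its state reaches $-f_k(n\delta)$. This rule switches finitely often in bounded time. It can be implemented as an allocation strategy. It can also be implemented from independent Lévy processes in calendar time, by giving each arm the increments of its process while it is pulled. Arms are left only at their infima, so equality holds in (5.2). Round $n$ occupies $(\Sigma_{(n-1)\delta},\Sigma_{n\delta})$, and during it the pulled arm has
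$$\Gamma^k(\underline Y^k_t)\ge\gamma_0e^{-n\delta}\ge e^{-\delta}\gamma_0e^{-\Lambda_t}.$$
The reward is thus at least $e^{-\delta}\bar v$. This proves that $v=\bar v$, and with it the first two assertions.

An optimal play has equality in (5.4). For almost every $\lambda$, the measure (5.3) is then Lebesgue measure on $[0,\Sigma_\lambda]$. For such $\lambda$, we have $T_k(t)\le\tau^k_{f_k(\lambda)}$ when $t\le\Sigma_\lambda$, and $T_k(t)\ge\tau^k_{f_k(\lambda)}$ when $t\ge\Sigma_\lambda$. Let $\lambda$ approach $\Lambda_t$ from either side. □

5.3. *Excursions.* Consider an optimal play. By (5.1), $\Lambda$ is adapted. The processes $\tau^k\circ f_k$ are independent and have no fixed jumps, so no two of them jump together. Each nonempty interval $(\Sigma_{\lambda-},\Sigma_\lambda)$ therefore belongs to a single arm. By (5.1), that arm performs one excursion at unit speed during the interval, while the others rest at their infima.

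Let $O_k$ be the union of the intervals that belong to arm $k$. The sets $O_k$ are open and disjoint, and $\Lambda$ is constant on their components. At any time, at most one $\xi^k$ is positive. The set $\{\xi^k>0\}$ differs from $O_k$ only by left endpoints of components, and it equals $O_k$ if arm $k$ has unbounded variation. Separating the time in excursions from the time at the infimum gives
$$T_k(t)=\int_0^t1\{\xi^k_s>0\}\,ds+b_kL^k_t. \tag{5.5}$$

The next lemma is the exit formula (4.2) of [8], for excursion lengths, written in calendar time.

LEMMA 5.3. *In an optimal play, for predictable $F\ge0$ and Borel $h\ge0$,*
$$E\sum F_g\,h(g,z)=E\int_0^\infty F_t\int h(t,z)\,n_k(dz)\,dL^k_t, \tag{5.6}$$
*where the sum runs over the components $(g,g+z)$ of $O_k$, with $0<z\le\infty$.*

PROOF. Let $g_\ell=\inf\{t:L^k_t\ge\ell\}$. The components are the intervals $(g_\ell,g_\ell+\Delta\tau^k_\ell)$ with $g_\ell<\infty$ and $\Delta\tau^k_\ell>0$. The process $\tau^k$ is a subordinator in the filtration $(\mathscr F^k_{\tau^k_\ell})$.

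Since $\{L^k_t\le\ell\}=\{T_k(t)\le\tau^k_\ell\}$, each $L^k_t$ is a stopping time of this filtration, and its $\sigma$-field contains $\mathscr G_t$. Moreover, $\{s<g_\ell\le t\}=\{L^k_s<\ell\le L^k_t\}$. A monotone class argument shows that $F_{g_\ell}h(g_\ell,z)1\{g_\ell<\infty\}$ is predictable in this filtration. Apply the compensation formula and substitute $\ell=L^k_t$. □

**6. Calculations.** The following are consequences of Theorem 3.1, for any rewards satisfying (A2).

6.1. *Identical arms.* By Lemma 4.1(iv), a bandit with identically distributed arms has an optimal noise-driven play if and only if $d=2$ or the arms have bounded variation.

6.2. *The examples of Kaspi and Mandelbaum.* The compound Poisson and stable-$1/2$ arms of Sections 6.1.4 and 6.1.5 of [8] have bounded variation. Any number of them can be played optimally from noise. So can two Brownian arms, with arbitrary drifts and positive variances. If a Brownian arm is added to one or more arms of bounded variation, no noise-driven play is optimal.

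6.3. *Stable arms.* Let $d=2$, and let arm $k$ be strictly stable of index $\alpha_k\in(1,2]$, with no downward jumps. Then $\eta_k(q)$ is a multiple of $q^{1/\alpha_k}$, so $J_{jk}$ is a multiple of
$$\int_1^\infty q^{1/\alpha_j-1/\alpha_k}\,\frac{dq}q.$$
An optimal noise-driven play exists if and only if $\alpha_1=\alpha_2$.

6.4. *The boundary.* Let $d=2$ and $1<\alpha<2$. Suppose that the arms have no Gaussian part, and that near $0$ their Lévy densities are $y^{-1-\alpha}$ and $y^{-1-\alpha}(\log1/y)^p$. Then, as $q\to\infty$,
$$\eta_1(q)\asymp q^{1/\alpha},\qquad \eta_2(q)\asymp q^{1/\alpha}(\log q)^{-p/\alpha}.$$
Both functions are regularly varying, and the monotone density theorem gives $q^2|\eta_k''(q)|\asymp\eta_k(q)$. An optimal noise-driven play exists if and only if $|p|\le\alpha$. In particular, the two factors need not be comparable.

**7. Proof of necessity.**

7.1. *Two copies of the noise.* Let $\mathscr G$ be generated by a noise $(\chi,W,N)$, and let $0<\rho<1$. Construct a second noise as follows. Keep $\chi'=\chi$. Let $W'=\rho W+\sqrt{1-\rho^2}\,\tilde W$, with $\tilde W$ an independent copy of $W$. To obtain $N'$, retain each point of $N$ with probability $\rho$, and add an independent Poisson measure of intensity $(1-\rho)\,dt\,\nu(de)$.

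The two noises are exchangeable. A prime denotes the same functional evaluated on the second noise, and $\mathscr H$ is the joint filtration. Three properties will be used.

- **(C1)** Martingales of $\mathscr G$ and of $\mathscr G'$ are martingales of $\mathscr H$, and they have no jumps at predictable times.
- **(C2)** If $m$ is a square-integrable $\mathscr G$-martingale, then $\langle m\rangle$, $\langle m'\rangle$ and $\langle m,m'\rangle$ are absolutely continuous, and
$$\Big|\frac{d\langle m,m'\rangle}{dt}\Big|\le\rho\Big(\frac{d\langle m\rangle}{dt}\,\frac{d\langle m'\rangle}{dt}\Big)^{1/2}.$$
- **(C3)** If $F$ is $\mathscr G_\infty$-measurable with values in a separable metric space, then the distance between $F$ and $F'$ tends to $0$ in probability as $\rho\uparrow1$.

The first two follow from the representation of martingales as stochastic integrals against $W$ and the compensated $N$ ([7], Section III.4), together with the Cauchy–Schwarz inequality. The third is clear for continuous functions of finitely many Brownian values and Poisson counts, with arbitrary measurable dependence on $\chi$. It extends by approximation.

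7.2. *Instability of excursion starts.* For $B\in\mathscr G_\infty$, let $V_t=P(B\mid\mathscr G_t)^{1/2}$. Put $\sigma_0=0$ and
$$\sigma_{i+1}=\inf\{t>\sigma_i:V_t\notin(V_{\sigma_i}/2,\,2V_{\sigma_i})\},$$
with $\sigma_{i+1}=\infty$ if $\sigma_i=\infty$ or $V_{\sigma_i}=0$. Let $\kappa_B$ be the number of $i\ge1$ with $\sigma_i<\infty$. Almost surely on $B$, the process $V$ is bounded away from $0$.

LEMMA 7.1. *For all $K>0$ and $n\ge1$,*
$$P(B\cap B'\cap\{\kappa_B\ge n\})\le\big(e^{-(1-\rho)K}+16K/n\big)P(B).$$

PROOF. The bounded supermartingale $V$ has no predictable jumps. Its Doob–Meyer decomposition $V=V_0+m-a$ therefore has $a$ continuous and $m$ square-integrable. The process $a$ is constant once $V$ has vanished. Since $V^2$ is a martingale, Itô's formula gives $d\langle m\rangle=2V\,da$.

Define $H_t=\int_0^t1\{V>0\}V^{-1}da$, a continuous process with values in $[0,\infty]$. It is a Hellinger process in the sense of [7], Chapter IV. We have
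$$da=V\,dH,\qquad d\langle m\rangle=2V^2dH.$$
By (C2) and the inequality between geometric and arithmetic means, the drift of $VV'$ in $\mathscr H$ satisfies
$$-VV'(dH+dH')+d\langle m,m'\rangle\le-(1-\rho)VV'\,dH.$$
Thus $VV'\exp\{(1-\rho)(H\wedge K)\}$ is a bounded supermartingale. Its initial mean is $P(B)$, and $V_\infty V'_\infty=1_{B\cap B'}$. Hence
$$P(B\cap B'\cap\{H_\infty\ge K\})\le e^{-(1-\rho)K}P(B). \tag{7.1}$$

Let $S=\inf\{t:H_t\ge K\}$ and $s_i=\sigma_i\wedge S$. Using once more that $V^2$ is a martingale,
$$E(V_{s_{i+1}}-V_{s_i})^2=2E\big[V_{s_i}(V_{s_i}-V_{s_{i+1}})\big]=2E\Big[V_{s_i}\int_{s_i}^{s_{i+1}}V\,dH\Big]\le4E\int_{s_i}^{s_{i+1}}V^2dH.$$
On $\{\sigma_{i+1}<S\}$, the square on the left is at least $V^2_{\sigma_{i+1}}/4$. It follows that
$$P(B\cap\{\sigma_{i+1}<S\})\le16E\int_{s_i}^{s_{i+1}}V^2dH.$$
Summing over $i$,
$$E[\kappa_B;\,B\cap\{H_\infty<K\}]\le16E\int_0^SV^2dH=16E[1_BH_S]\le16KP(B).$$
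Markov's inequality and (7.1) complete the proof. □

From now on, suppose that $(T,Y)$ is an optimal play in $\mathscr G$ and that arm $j$ has unbounded variation. By (C1), both $(T,Y)$ and $(T',Y')$ are optimal plays in $\mathscr H$. Fix $t_0$ with $P(\Lambda_{t_0}>\lambda_*)>0$. Let $g$ be the left endpoint of the component of $O_j$ that contains $t_0$, with $g=\infty$ if there is none.

LEMMA 7.2. $P(g=g'<\infty)=0$.

PROOF. First, $P(g=S<\infty)=0$ for every stopping time $S$, which we may take to be bounded. Indeed, by Lemma 5.1, $X^j$ goes below $X^j_{T_j(S)}$ immediately after $T_j(S)$. After $T_j(g)$, on the other hand, it stays above $X^j_{T_j(g)}$ for a positive time.

Let $\pi_t=P(g\le t\mid\mathscr G_t)$, taken right-continuous. On the event $\{S\le t_0,\ S\notin O_j\}$, the inequality $g\le S$ forces $g=S$. So $\pi_S=0$ on this event. By the optional section theorem, $\pi$ vanishes on $[0,t_0]\setminus O_j$. In particular, $\pi_g=0$ on $\{g<\infty\}$.

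Divide $[0,t_0)$ into $2^p$ equal intervals $I=[s,t)$, and put $B_I=\{g\in I\}$. For $t\le u\le t_0$,
$$B_I=\{g\le u\}\cap\{\sup([0,u]\setminus O_j)\in I\},$$
and the second event is in $\mathscr G_u$. Hence, on $B_I$, the process $V$ associated with $B_I$ satisfies $V_u^2=\pi_u$ for all $u\in[t,t_0]$.

It follows that, almost surely on $\{g<\infty\}$, $\pi$ is positive on $(g,t_0]$ and tends to $0$ at $g$. For any $n$ there are then times $g<u_0<\dots<u_n<t_0$ with $\pi_{u_{i+1}}\ge16\pi_{u_i}$. For large $p$, the interval $I$ containing $g$ lies to the left of $u_0$. Each $(u_i,u_{i+1}]$ then contains one of the times $\sigma_1,\sigma_2,\dots$, so $\kappa_{B_I}\ge n$.

Sum Lemma 7.1 over $I$ and let $p\to\infty$. By Fatou's lemma,
$$P(g=g'<\infty)\le e^{-(1-\rho)K}+16K/n.$$
Now let $n\to\infty$, and then $K\to\infty$. □

7.3. *Half of the local time.* For a random set $D$ of times, define
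$$\mathsf m(D)=E\int_0^{t_0}1_D(t)\,1\{\lambda_*<\Lambda_t<\lambda_*+1\}\,d\Lambda_t.$$
The total mass $|\mathsf m|$ lies in $(0,1]$ and does not depend on $\rho$.

PROPOSITION 7.3. *For every arm $j$ of unbounded variation, $\liminf_{\rho\uparrow1}\mathsf m(O_j')\ge|\mathsf m|/2$.*

PROOF. The process
$$\Phi_t=\frac{1\{t<t_0,\ \lambda_*<\Lambda_t<\lambda_*+1\}}{f_j'(\Lambda_t)\,\bar n_j(t_0-t)},\qquad \Phi_\infty=0,$$
is bounded and predictable. Apply (5.6) in $\mathscr H$, with $h(t,z)=1\{t<t_0<t+z\}$ and $dL^j=f_j'(\Lambda)\,d\Lambda$. For every $\mathscr H$-predictable set $D$, this gives
$$E[\Phi_g1_D(g)]=\mathsf m(D).$$
Take $D=\{t:\xi'^j_{t-}>0\}$. It contains $O'_j$ and differs from it by a countable set, so $\mathsf m(D)=\mathsf m(O'_j)$. If $g'<g<\infty$, then $g\in O'_j$. Lemma 7.2 and exchangeability now yield
$$E[\Phi_g\wedge\Phi'_{g'}]\le2E[\Phi_g;\,g'<g<\infty]\le2\,\mathsf m(O'_j).$$
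By (C3), the left side tends to $E\Phi_g=|\mathsf m|$. □

PROPOSITION 7.4. *If arm $j$ has unbounded variation and $J_{jk}<\infty$ for some $k$, then $\mathsf m(O'_j)\to0$ as $\rho\uparrow1$.*

PROOF. The *age* of a point of $O'_j$ is its distance from the left endpoint of its component. We treat small and large ages separately.

Fix $s>0$. Let $S_1<S_2<\cdots$ be the times at which the age equals $s$. They are $\mathscr H$-stopping times. By (5.6), the expected number of them in $[0,t_0]$ is at most $\bar n_j(s)EL^j_{t_0}$, and $EL^j_{t_0}<\infty$ by (4.1). Points of age in $(s,2s]$ lie in the intervals $(S_i,S_i+s]$.

During such an interval, the first play gives arm $k$ at most $s$ units of time. Lemma 5.1, applied in $\mathscr H$, and (4.1) give, on $\{S_i<\infty\}$,
$$E[L^k_{S_i+s}-L^k_{S_i}\mid\mathscr H_{S_i}]\le e/\eta_k(1/s).$$
Also $d\Lambda\le\mathrm{const}\cdot dL^k$ while $\lambda_*<\Lambda<\lambda_*+1$. Hence, with a constant independent of $\rho$ and $p$,
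$$\mathsf m\big(O'_j\cap\{\text{age}\le2^{-p}\}\big)\le\mathrm{const}\sum_{i>p}\bar n_j(2^{-i})/\eta_k(2^i). \tag{7.2}$$
By (4.2), the right side tends to $0$ as $p\to\infty$.

Now fix $p$. List the endpoints of the components of $O_j\cap(0,t_0)$ that are longer than $2^{-p}$. This list is a random element of the disjoint union of the spaces $\mathbb R^{2n}$, $n\ge0$. By (C3), with probability tending to $1$, the primed list has the same length and arbitrarily close entries.

The continuous process $\Lambda$ is constant on each unprimed interval. Its total increase over the primed intervals therefore tends to $0$ in probability. By bounded convergence, $\mathsf m(O'_j\cap\{\text{age}>2^{-p}\})\to0$ as $\rho\uparrow1$. Together with (7.2), this proves the proposition. □

PROOF OF NECESSITY IN THEOREM 3.1. Suppose that an optimal noise-driven play exists and that (a) fails. Then some arm has unbounded variation. For each such arm $j$, Propositions 7.3 and 7.4 force $J_{jk}=\infty$ for all $k$. By Lemma 4.1(ii), all arms have unbounded variation. The sets $O'_1,\dots,O'_d$ are disjoint, so Proposition 7.3 gives $d\,|\mathsf m|/2\le|\mathsf m|$. Thus $d=2$, and (b) holds. □

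**8. Proof of sufficiency.** In each case we write an equation driven by a noise. A *solution* is an optimal play that satisfies the equation, in a filtration for which the future increments of the noise are independent of the past. We show that a solution exists on some space, and that two solutions with the same noise and filtration coincide.

The Yamada–Watanabe theorem, in the general form of [9], then shows that the solution is adapted to the noise. Indeed, two copies that are conditionally independent given the noise are solutions in their joint filtration, and so are equal. The solution is therefore an optimal noise-driven play.

8.1. *Two arms.* Assume (b). By Lemma 4.1(ii), both arms have unbounded variation. By (5.5), an optimal play has $dT_k=a^kdt$ with $a^k_t=1\{\xi^k_{t-}>0\}$, and $a^1+a^2=1$ almost everywhere. The noise is a pair $(Z^1,Z^2)$ of independent copies of the arms, and the equation is
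$$Y^k_t=\int_0^ta^k_s\,dZ^k_s,\qquad k=1,2. \tag{8.1}$$
To obtain a solution, take the optimal play of [8] and fresh independent copies $\tilde X^k$ of the arms. Put $Z^k=Y^k+\int(1-a^k)\,d\tilde X^k$. The pair $Z$ has the required deterministic characteristics, and (8.1) holds.

Consider now two solutions in a filtration $\mathscr G$. From here on, a prime marks the second solution. Put $I=|a^1-a'^1|$, which equals $|a^2-a'^2|$ almost everywhere, and
$$C_t=\int_0^tI\,ds,\qquad M^k=\int I\,dZ^k,\qquad U^k=|\xi^k-\xi'^k|.$$
It suffices to show that $C\equiv0$.

Let $S$ be a stopping time. On $\{S<\infty\}$, apply Lemma 5.1 after $S$, with both clocks equal to $C$. If increments are measured from $S$, it gives
$$M^k=\hat X^k\circ C, \tag{8.2}$$
where $\hat X^1,\hat X^2$ are independent copies of the arms, independent of $\mathscr G_S$.

*Step 1: Tanaka's formula.* Apply the Meyer–Tanaka formula ([14], Chapter IV) to $\xi^k-\xi'^k$, with $\operatorname{sgn}0=0$. We have
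$$\operatorname{sgn}(\xi^k_--\xi'^k_-)\,(a^k-a'^k)=|a^k-a'^k|.$$
Since $Z^k$ has only upward jumps, every jump of $\xi^k-\xi'^k$ starts from a nonzero value and moves away from $0$. There are thus no jump corrections. As $dL^k$ is carried by $\{\xi^k=0\}$, and $dL'^k$ by $\{\xi'^k=0\}$, we obtain
$$U^k=M^k-B^k+A^k,\qquad B^k=\int1\{U^k>0\}\,d(L^k+L'^k). \tag{8.3}$$
Here $A^k$ is continuous and nondecreasing, and $dA^k$ is carried by $\{U^k=0\}$.

*Step 2: No local time at the corner.* We claim that $dA^1$ and $dA^2$ do not charge
$$\mathscr C=\{t:U^1_t=U^2_t=0\}.$$
This is the step that uses the integral test. Reiman and Williams [16] prove a property of this kind for reflected Brownian motion.

Let $F=A^1+A^2+B^1+B^2$ and $S_u=\inf\{t:F_t>u\}$. On $[0,F_\infty)$, the functions $u\mapsto A^k(S_u)$ and $u\mapsto B^k(S_u)$ are Lipschitz. The measures $dB^k$ do not charge $\mathscr C$. Hence, for almost every $u$ with $S_u\in\mathscr C$, all four functions are differentiable at $u$, and the last two have derivative $0$.

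Suppose that the claim fails. By Fubini's theorem, there is a deterministic $u$ for which, with positive probability, $S_u\in\mathscr C$ and these derivatives exist as stated. Measure increments from the stopping time $S=S_u$. On this event, $F_t>0$ for $t>S$, and as $t\downarrow S$,
$$B^k_t/F_t\to0,\qquad A^k_t/F_t\to p_k,\qquad p_1+p_2=1,$$
for some random $p_1,p_2$.

Skorokhod's reflection lemma, applied to (8.3), gives $A^k_t=\sup_{S\le s\le t}(B^k_s-M^k_s)$. By (8.2),
$$\big|A^k_t+\underline{\hat X}^k(C_t)\big|\le B^k_t.$$
Therefore $-\underline{\hat X}^k(C_t)/F_t\to p_k$. In particular, $C_t>0$ for $t>S$. Since $C$ is continuous, its values cover a right neighborhood of $0$, and so
$$\underline{\hat X}^1_s\big/\big(\underline{\hat X}^1_s+\underline{\hat X}^2_s\big)\to p_1\qquad\text{as }s\downarrow0.$$
This contradicts Lemma 4.1(iii).

*Step 3: Local time away from the corner.* Consider an open interval on which $\xi^2>\xi'^2$. There the first play is in an excursion of arm 2, so $\xi^1=0$, $a^1=0$ and $dL^1=0$. Consequently $U^1=\xi'^1$, $dM^1=dY'^1$ and $dB^1=0$. Comparing (8.3) with $\xi'^1=Y'^1+L'^1$ gives $dA^1=d(L^1+L'^1)$ on the interval.

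The same conclusion holds where $\xi^2<\xi'^2$. Intervals of these two kinds cover $\{U^2>0\}$, apart from countably many times. By Step 2,
$$dA^1=1\{U^2>0\}\,d(L^1+L'^1),$$
and similarly for $A^2$. With $\epsilon=1\{U^2>0\}-1\{U^1>0\}$, equation (8.3) becomes
$$dU^1=dM^1+\epsilon\,d(L^1+L'^1),\qquad dU^2=dM^2-\epsilon\,d(L^2+L'^2). \tag{8.4}$$

*Step 4: The solutions do not separate.* Let $S=\inf\{t:C_t>0\}$, and suppose that $P(S<\infty)>0$. The plays agree up to time $S$. On $\{S<\infty\}$ we have $\Lambda_S\ge\lambda_*$, since otherwise (5.1) would make both plays pull the same arm for a while after $S$. Condition on an event of $\mathscr G_S$, of positive probability, on which $S<\infty$ and $\Lambda_S$ is bounded. Measure the increments of $C$ and $M^k$ from $S$.

Put $w=f_1'(\Lambda)/f_2'(\Lambda)$. This process is positive, continuous and of locally bounded variation. In (8.4), substitute $dL^k=f_k'(\Lambda)\,d\Lambda$ and $dL'^k=f_k'(\Lambda')\,d\Lambda'$. The terms in $d\Lambda$ cancel from $U^1+wU^2$, leaving
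$$0\le U^1_t+w_tU^2_t=M^1_t+\int_S^tw\,dM^2+\int_S^tU^2\,dw+\int_S^t\epsilon\,\big[f_1'(\Lambda')-wf_2'(\Lambda')\big]\,d\Lambda'.$$
The bracket is $O(|\Lambda-\Lambda'|)$. At each time at least one arm is at its infimum, so after $S$,
$$\gamma_0e^{-\Lambda}=\min_k\Gamma^k(Y^k).$$
Hence $|\Lambda-\Lambda'|$ and $U^2$ are both $O(|Y-Y'|)$ near $S$. Set
$$M=M^1+w_SM^2,\qquad \Delta_t=\sup_{S\le s\le t}\big(|M^2_s|+|Y_s-Y'_s|\big).$$
Integration by parts gives $\int_S^t(w-w_S)\,dM^2=o(\Delta_t)$. Altogether, almost surely,
$$M_t\ge-o(\Delta_t)\qquad\text{as }t\downarrow S.$$

By (8.2), $M=(\hat X^1+w_S\hat X^2)\circ C$. Given $\mathscr G_S$, the process $\hat X^1+w_S\hat X^2$ is a Lévy process of unbounded variation with no downward jumps. Its downward passage times form a driftless subordinator. Thus the times $\theta_\delta=\inf\{t>S:M_t<-\delta\}$ satisfy, as $\delta\downarrow0$,
$$\theta_\delta\downarrow S,\qquad C_{\theta_\delta}/\delta\to0.$$
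Since $M_{\theta_\delta}=-\delta$, the lower bound on $M$ implies that $\Delta_{\theta_\delta}/\delta\to\infty$ almost surely. We show that this is impossible.

Remove from $Z^k$ its jumps larger than $1$, and subtract the mean of what remains. This leaves a martingale $\tilde Z^k$. Define $\tilde M$ and $\tilde\Delta$ by replacing $Z^k$ with $\tilde Z^k$ in the stochastic integrals for $M^k$ and $Y^k-Y'^k$. For small $\delta$, no removed jump occurs in $(S,\theta_\delta]$. On that interval, the replacement therefore changes $M$ and $\Delta$ by $O(C_{\theta_\delta})=o(\delta)$.

Fix $K>2$. Let $\vartheta$ be the first exit time of $\tilde M$ from $(-2\delta,K\delta)$, capped at $S+1$. There are no downward jumps, so $\tilde M_\vartheta\ge-2\delta$. Optional stopping gives $E\tilde M_\vartheta^+\le2\delta$. Consequently,
$$\limsup_{\delta\downarrow0}P(\vartheta<\theta_\delta)\le2/K,\qquad E\sup_{S\le t\le\vartheta}|\tilde M_t|\le(K+2)\delta.$$
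The quadratic variation
$$[\tilde M]=\int I\,d[\tilde Z^1]+w_S^2\int I\,d[\tilde Z^2]$$
dominates a constant multiple of that of each martingale appearing in $\tilde\Delta$. By the Burkholder–Davis–Gundy inequalities with exponent $1$, $E\tilde\Delta_\vartheta\le c(K+2)\delta$, where $c$ does not depend on $K$ or $\delta$. Hence
$$\limsup_{\delta\downarrow0}P(\Delta_{\theta_\delta}>2K^2\delta)\le\frac2K+\frac{c(K+2)}{K^2}.$$
The right side is less than $1$ for large $K$, a contradiction. Therefore $C\equiv0$. □

8.2. *Bounded variation.* Assume (a). For an optimal play, summing (5.5) over $k$ shows that
$$\Theta_t:=\sum_kf_k(\Lambda_t)/c_k=\int_0^t1\{\xi_s=0\}\,ds.$$
Regard $f_k(\Lambda)/c_k$ as a function of $\Theta$, and let $p_k$ be its right derivative. Then $0\le p_k\le1$, and $p_k$ is Lipschitz on a right neighborhood of every point. By (5.5), $dT_k=a^kdt$, where
$$a^k_t=1\{\xi^k_{t-}>0\}+p_k(\Theta_t)\,1\{\xi_{t-}=0\}.$$

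The noise consists of independent Poisson measures $N^k$ with intensities $dt\,\Pi_k(dy)\,du$, where $0<u<1$. The equation is
$$\xi^k_t=-c_k\int_0^t1\{\xi^k_s>0\}\,ds+\int_{(0,t]}\iint y\,1\{u<a^k_s\}\,N^k(ds,dy,du). \tag{8.5}$$
To obtain a solution, start from the optimal play of [8]. Mark each jump of $Y^k$ at a time $s$ with an independent uniform variable on $(0,a^k_s)$. Then add those points of an independent Poisson measure, of the above intensity, that have $u\ge a^k_s$. The resulting measures have the required deterministic compensators and no common jump times, and (8.5) holds.

Take two solutions, and let $S=\inf\{t:(\xi_t,\Theta_t)\ne(\xi'_t,\Theta'_t)\}$. They agree at $S$ if $S$ is finite, since they have the same left limits and make the same jump. Suppose that $P(S<\infty)>0$. For some $K$, we can condition on an event of $\mathscr G_S$, of positive probability, on which all $p_k$ are $K$-Lipschitz on $[\Theta_S,\Theta_S+1/K]$.

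Choose $\delta>0$ with $\sum_kc_k^{-1}\int_0^\delta y\,\Pi_k(dy)\le1/2$. Let $S'>S$ be the minimum of $S+1/K$ and the first time after $S$ of a point with $y>\delta$. Define
$$D=\sum_k|\xi^k-\xi'^k|/c_k+\tfrac12|\Theta-\Theta'|.$$
Let $I_t=1$ if the vectors $(1\{\xi^k_t>0\})_k$ and $(1\{\xi'^k_t>0\})_k$ differ, and $I_t=0$ otherwise. On $[S,S')$, the process $D$ changes in three ways:

- the drift in (8.5) decreases it at rate at least $I$;
- its last term increases at rate at most $I/2$;
- jumps increase it at a compensated rate of at most $\frac12\max_k|a^k-a'^k|\le\frac12(I+K|\Theta-\Theta'|)$.

The terms in $I$ cancel, so
$$E[D_{S+t};\,S+t<S']\le K\int_0^tE[D_{S+s};\,S+s<S']\,ds.$$
These expectations are bounded. By Gronwall's lemma, $D=0$ on $[S,S')$, which contradicts the definition of $S$. Since $(\xi,\Theta)$ determines $(T,Y)$, the two solutions coincide. This completes the proof of Theorem 3.1. □
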